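# Parallel Imaging with Signed Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Parallel Imaging problem of Nguyen and Tardos, receivers observe noisy linear combinations of the strips of an image. The task is to find integer intensities that fit the data and have small truncated linear separation cost. Their 9-approximation for speedup two assumes nonnegative coefficients, while the sensitivities of MRI coils are complex numbers. We ask whether the signs matter.

With arbitrary signs, the case of the linear metric becomes APX-hard. A constant factor is nevertheless achievable when the strips carry the same weighted graph, as in the original model. We give a randomized constant factor approximation at speedup two whenever each assignment cost is a sum of nonnegative quasi-convex functions of the two intensities. This covers arbitrary real or complex coefficients, for which the known guarantee was logarithmic. We also obtain a constant factor for every fixed speedup if each receiver sees at most two strips at each pixel. The constants are large. Our method rounds the earthmover relaxation using quantiles and planar convexity.

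## 1 Introduction

A parallel MRI scan folds an image into strips and records several weighted sums of them. Raj, Singh and Zabih [14] treated the unfolding as a labeling problem with an edge-preserving prior. Nguyen and Tardos [11] proved that with two strips this problem has a constant factor approximation. Their graph construction depends on the sign of the coefficients in the sums.

Physical coils do not respect this restriction, since their sensitivities have a phase that varies over the image [13]. In this paper we show that a constant factor can be obtained from convexity of the data term alone.

**The Parallel Imaging Problem.** Let $G=(V,E)$ be a graph with weights $w_e\ge0$, describing one strip, and let $R$ be the number of strips, called the *speedup*. A labeling gives each node a vector $f(v)\in\{1,\dots,L\}^R$ of intensities. For a positive integer $M$, its cost is

$$Q(f)=\sum_{v}A_v(f(v))+\sum_{uv\in E}w_{uv}\,d(f(u),f(v)),\qquad d(p,p')=\sum_{i=1}^R\min\{M,|p_i-p'_i|\}.$$

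Taking $M\ge L$ gives the *linear metric*. The assignment cost has one term for each receiver $j$:

$$A_v(p)=\sum_j\Big|\sum_i h_{jvi}\,p_i-o_j(v)\Big|^2. \tag{1}$$

For $R=2$ and nonnegative coefficients, [11] solves the linear metric exactly and gives a $(9+\epsilon)$-approximation for the truncated one.

**The role of the signs.** For $R=2$, the cost (1) contains the term $c_vp_1p_2$, where $c_v=2\sum_j\mathrm{Re}(h_{jv1}\overline{h_{jv2}})$. When every $c_v$ is nonnegative, reversing the order of the labels in the second strip lets a graph cut represent this term. When every $c_v$ is nonpositive, no reversal is needed. If both signs occur, no single order works for the whole strip.

**Our problem: Signed Parallel Imaging.** We allow arbitrary real or complex coefficients and observations in (1). We show that the problem with linear metric is then APX-hard, already for $R=L=2$ (Theorem 2).

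Our main result is a randomized constant factor approximation for $R=2$ (Theorem 4). The factor does not depend on $G$, $L$, $M$ or the coefficients. It holds whenever each $A_v$ is a finite sum of nonnegative *quasi-convex* functions on $\mathbb R^2$, that is, functions with convex sublevel sets. Thus the squares in (1) may be replaced by any nonnegative, nondecreasing loss of the absolute residual, such as a truncated square. The theorem also applies to optical flow with integer displacements and the linearized data term of Horn and Schunck [8], under the prior $d$.

For general $R$ we obtain a factor of $2^{O(R)}$, provided that every term of (1) involves at most two strips (Theorem 5).

**Note.** As in [11], intensities are real integers, all strips carry the same weights, and there are no edges between strips. We show that equal weights cannot be dropped in the signed case without capturing Min-UnCut. Polynomial time means expected time polynomial in the input size and $L^R$, with assignment costs given as rational tables. Our constant at speedup two is below 5000, so the algorithm of [11] remains the better one where it applies.

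**Related works.** The problem is a case of Metric Labeling, introduced by Kleinberg and Tardos [9]. For two strips, tree embeddings give an $O(\log M)$-approximation with arbitrary assignment costs [11]. To our knowledge this was the best guarantee for mixed signs. The heuristics of [14] handle non-submodular moves without an approximation guarantee. For a single strip, constant factors are due to Gupta and Tardos [6] and Chekuri et al. [3]. We use the relaxation of [3], and we adapt the random intervals of both papers.

The rounding procedures of [3, 9] give each node exactly its fractional distribution. Such a procedure embeds the earthmover metric into $L_1$, as Charikar observed [2]. By a theorem of Gartland and Ostrovskii [5], it must therefore lose $\Omega(\log L)$ on the planar grid. Our rounding changes the distributions, and controls only the probability of falling outside a convex set.

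Our geometric tools are Tukey's depth regions [16] and McShane's formula for Lipschitz extension [10]. Lipschitz selection of real points from convex sets is studied by Shvartsman [15] and by Fefferman and Shvartsman [4]. Deep integer points of a single distribution are studied by Basu and Oertel [1]. We need integer points chosen consistently for many distributions at once.

**Organization.** Section 2 reduces the problem to a rounding question for the linear metric. Section 3 proves the hardness results. Section 4 gives the algorithm for speedup two, and Section 5 treats higher speedups.

## 2 The Problem Reduces to Rounding

The earthmover relaxation [3] chooses a distribution $\mu_v$ on labels for each node, and a coupling $\pi_{uv}$ of $\mu_u$ and $\mu_v$ for each edge. It minimizes

$$\sum_v\mathbb E_{\mu_v}A_v+\sum_{uv\in E}w_{uv}\,\mathbb E_{\pi_{uv}}d .$$

This is a linear program of polynomial size, and its value is at most the optimal cost.

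Throughout, $\|\cdot\|$ is the $\ell_1$ norm. We write $W(\mu,\mu')$ for the least value of $\mathbb E\|p-p'\|$ over couplings of $\mu$ and $\mu'$, and we abbreviate $W(\mu_u,\mu_v)$ to $W(u,v)$.

The $\theta$-*quantile* of a distribution on the line is the least point at which its distribution function reaches $\theta$. We use three standard facts:

- On the line, $W$ is the integral over $\theta\in(0,1)$ of the distance between the $\theta$-quantiles.
- The distances between corresponding coordinate marginals sum to at most $W$.
- On integer points, the total variation distance $\mathrm{TV}$ is at most $W$.

**Definition 1.** *A $(\gamma_1,\gamma_2)$-rounding for a class $\mathcal A$ of nonnegative functions is a randomized polynomial time procedure that maps any family of distributions $(\mu_v)_{v\in V}$ on labels to a labeling $f$ such that, for all $u,v\in V$ and $A\in\mathcal A$,*

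$$\mathbb E\,A(f(v))\le\gamma_1\,\mathbb E_{\mu_v}A,\qquad \mathbb E\,\|f(u)-f(v)\|\le\gamma_2\,W(u,v).$$

Random cubes let us pass from the linear metric to the truncated one.

**Theorem 1.** *Suppose that each $A_v$ is a sum of functions from $\mathcal A$. A $(\gamma_1,\gamma_2)$-rounding gives an expected approximation factor of $\max\{\gamma_1,\gamma_2\}$ for the linear metric, and of $\max\{\gamma_1,(2R+1)\gamma_2+2R\}$ for every $M$.*

*Proof.* For the linear metric, round an optimal solution of the relaxation.

For general $M$, partition $\mathbb Z^R$ into cubes of side $M$, with a uniformly random shift. Two labels $p,p'$ are separated with probability at most $d(p,p')/M$. Next apply the uniform-metric rounding of [9]. It chooses cubes $B_v$ with $\Pr[B_v=B]=\mu_v(B)$ and

$$\Pr[B_u\ne B_v]\le\sum_B|\mu_u(B)-\mu_v(B)|.$$

Finally, apply the given rounding to the conditional distributions $\mu_v|B_v$. The assignment cost grows by a factor of at most $\gamma_1$.

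Fix an edge $uv$, and put $\pi=\pi_{uv}$ and $D=\mathbb E_\pi d$. Let $c$ be the $\pi$-mass of separated pairs, so that $\mathbb E c\le D/M$. Given the partition, the event $B_u\ne B_v$ has probability at most $2c$, and it costs at most $RM$.

For a cube $B$, let $\pi_B$ be the restriction of $\pi$ to $B\times B$, with mass $|\pi_B|$, and let $m_B=\max\{\mu_u(B),\mu_v(B)\}$. Both nodes choose $B$ with probability at most $m_B$. If both can choose it, then $\pi_B/m_B$ extends to a coupling of the conditional distributions. Since $d$ agrees with the norm inside $B$,

$$m_B\,W(\mu_u|B,\mu_v|B)\le\int d\;\mathrm d\pi_B+RM\,(m_B-|\pi_B|).$$

Also $\sum_B(m_B-|\pi_B|)\le2c$. The edge therefore costs at most $2RMc+\gamma_2(D+2RMc)$ per unit weight. Averaging over the partition completes the proof. □

## 3 The Signed Problem with Linear Metric is Hard

We take $R=2$ and rename the two intensities $0$ and $1$. Consider a Max-Cut instance with $m\ge1$ edges and maximum cut $c^*\ge m/2$.

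**The construction.** A receiver with cost $9m^2\ell(x,y)^2$ forces the label $(x,y)$ of a node to satisfy $\ell=0$, in every labeling of cost less than $9m^2$. We use the affine functions $y$, $x+y-1$, $x$ and $x-y$.

For each vertex $i$ we create a node whose label is forced to have the form $(s_i,0)$. For each edge $ij$ we add three nodes, forming a path of unit weight edges whose labels are forced to have the forms

$$(s_i,0),\quad(r,1-r),\quad(0,q),\quad(z,z),\quad(s_j,0).$$

The fourth node also has the assignment cost $(1-x)^2+(1-y)^2$, which equals $2(1-z)$ on its allowed labels. The path then costs

$$3+|s_i-r|+|1-r-q|+|q-z|+|z-s_j|. \tag{2}$$

The minimum over $r,q,z$ is $3$ if $s_i\ne s_j$, and $4$ otherwise. So the optimum is $4m-c^*$, and a labeling of cost $Q$ yields a cut with at least $4m-Q$ edges.

A $(1+\gamma)$-approximation thus yields a cut of size at least $(1-7\gamma)c^*$. Håstad [7] proved that it is NP-hard to guarantee any fixed fraction of $c^*$ above $16/17$. This rules out $\gamma=0.008$.

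**Unequal weights.** Now keep the first and last edges of each path only in the first strip, and the two middle edges only in the second strip. Drop the extra cost of the fourth node. The path costs (2) without the constant $3$. The problem becomes Min-UnCut, which asks for a cut with the fewest uncut edges. We have shown the following.

**Theorem 2.** *On general graphs, Signed Parallel Imaging with $R=L=2$ and the linear metric is NP-hard to approximate within $1.008$. If the two strips may have different nonnegative weights, then any approximation factor for it gives the same factor for Min-UnCut.* □

A recent preprint [12] proves that Min-UnCut is NP-hard to approximate within every constant. A constant factor algorithm must therefore use the fact that the two strips share their weights.

## 4 Constant Approximation via Planar Rounding

Let $R=2$. The idea is to start each node at a point whose two coordinates are nearly medians of its distribution. This point varies stably with the distribution, but it may have a large assignment cost. We repair it by changing *one* coordinate, moving to a place that is close to a deep point of the distribution. We then move a few more steps towards a true sample in the same row or column. Convexity controls the cost of the resulting integer point.

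### Our move and the geometry behind it

**Anchors.** Pick $\theta$ uniformly in $[7/16,9/16]$. The *anchor* $m_v$ is the point whose coordinates are the $\theta$-quantiles of the two marginals of $\mu_v$. Define the pseudometric

$$\rho(u,v)=8W(u,v)+\|m_u-m_v\|.$$

The density of $\theta$ is $8$, so

$$\mathbb E\|m_u-m_v\|\le8W(u,v),\qquad \mathbb E\rho(u,v)\le16W(u,v). \tag{3}$$

For the rest of this subsection $\theta$ is fixed. Let $\nu_v$ be the translate of $\mu_v$ by $-m_v$. These distributions have two properties, the second by Markov's inequality.

- **(P1)** Each closed half-plane bounded by a coordinate axis has $\nu_v$-mass at least $7/16$.
- **(P2)** There is a coupling $(p,p')$ of $\nu_v$ and $\nu_u$ with $\Pr[\|p-p'\|>\rho(u,v)]\le1/8$.

**Deep points.** A *heavy polygon* of $v$ is the convex hull of a set of translated labels, possibly degenerate, with $\nu_v$-mass at least $49/50$. Let $D_v$ be the intersection of all heavy polygons. It suffices to intersect the hulls of the heavy sets cut off by half-planes. There are polynomially many of these, so $D_v$ can be computed.

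The intersection of two heavy polygons has mass at least $48/50$. By (P1) it has points on both closed sides of each axis, so it meets each axis. Finitely many pairwise intersecting intervals have a common point. Hence $D_v$ meets the vertical axis in a nonempty interval $I_v=[l_v,r_v]$, and the horizontal axis in a nonempty interval $J_v$. Each endpoint of these intervals is also the corresponding endpoint for a single heavy polygon.

**The size of a move.** Put $a_v=\mathrm{dist}(0,J_v)$ and $b_v=\mathrm{dist}(0,I_v)$. These numbers may change abruptly from node to node, so we replace them by

$$\alpha_v=\max\Big\{1,\ \max_{u\in V}\,(a_u-\rho(u,v))\Big\},\qquad \beta_v=\max\Big\{1,\ \max_{u\in V}\,(b_u-\rho(u,v))\Big\}.$$

Both are 1-Lipschitz with respect to $\rho$, and $\alpha_v\ge a_v$, $\beta_v\ge b_v$.

**The vertical move.** Writing $\mathrm{med}$ for the median of three numbers, define

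$$\underline g_v=\max_u\,(l_u-5\rho(u,v)),\qquad \overline g_v=\min_u\,(r_u+5\rho(u,v)),\qquad g_v=\mathrm{med}\{0,\underline g_v,\overline g_v\}.$$

The function $g$ is 5-Lipschitz. Moreover,

$$|g_v|\le\beta_v, \tag{4}$$

because $g_v\le\max\{0,\underline g_v\}$ and $l_u\le b_u$, and symmetrically from below. The horizontal move is defined in the same way, with the axes exchanged.

The move $g_v$ may miss $I_v$, since the intervals of nearby nodes can be far apart. The key fact is that it cannot miss by much unless the horizontal move is the much smaller one.

**Lemma 1.** *If $\beta_v\le2\alpha_v$, then $\mathrm{dist}(g_v,I_v)\le2$.*

*Proof.* We use only (P1), (P2) and the definitions above, so we may reflect all the distributions in either axis.

Assume that $g_v\notin I_v$, and after a reflection that $g_v<l_v$. Since $\underline g_v\ge l_v$, the other two arguments of the median are below $l_v$. Thus

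$$0\le g_v<l_v=b_v\le2\alpha_v,\qquad \overline g_v<l_v.$$

If $\alpha_v=1$, we are done. We assume $\alpha_v>1$ and derive a contradiction.

Choose $u$ attaining $\overline g_v$, and write $\rho=\rho(u,v)$. Then

$$r_u+5\rho<l_v. \tag{5}$$

We have $r_u\ge-b_u\ge-\beta_v-\rho$. Therefore $4\rho<l_v+\beta_v\le4\alpha_v$, that is, $\rho<\alpha_v$.

*Step 1: much of $\nu_v$ lies in a horizontal cone.* Choose a node $z$ with $a_z=\alpha_v+\rho(v,z)$. After a reflection in the vertical axis, the left endpoint of $J_z$ is $a_z>0$. Let $K_z$ be a heavy polygon of $z$ whose section by the horizontal axis has this left endpoint. It contains a point $(0,\eta)$ with

$$|\eta|=b_z\le\beta_v+\rho(v,z)\le2a_z.$$

Here $\eta\ne0$, since $K_z$ does not contain the origin.

Let $(x,y)\in K_z$ with $y\eta\le0$. The segment from $(0,\eta)$ to $(x,y)$ meets the horizontal axis at $x|\eta|/(|\eta|+|y|)$, which must be at least $a_z$. Hence $x-|y|/2\ge a_z$. By (P1), such points have $\nu_z$-mass at least $7/16-1/50$. The function $x-|y|/2$ is 1-Lipschitz, so (P2) gives

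$$\nu_v(C)\ge\tfrac5{16}-\tfrac1{50},\qquad\text{where } C=\{(x,y):x-|y|/2\ge\alpha_v\}.$$

*Step 2: two pairs of close points.* Choose a heavy polygon $K_v$ of $v$ whose section by the vertical axis has bottom $l_v$. Choose a heavy polygon $K_u$ of $u$ whose section has top $r_u$. Couple $\nu_v$ and $\nu_u$ by (P2), and call a pair $(p,p')$ *good* if

$$p\in K_v,\qquad p'\in K_u,\qquad \|p-p'\|\le\rho.$$

A pair fails to be good with probability at most $1/8+2/50=0.165$. Since $\nu_v(C)>0.165$, there is a good pair $(p,p')$ with $p\in C$. Every such pair has $p'_1\ge\alpha_v-\rho>0$.

Now consider a random pair $(q,q')$ from the coupling. The events $q\in C$ and $q_1\le0$ are disjoint. So the event that one of them holds and also $q'_1\le0$ has probability at least

$$\Big(\tfrac5{16}-\tfrac1{50}\Big)+\tfrac7{16}+\tfrac7{16}-1=0.1675>0.165.$$

It therefore contains a good pair. For that pair $q\in C$ is impossible, as it would imply $q'_1>0$. We have found a good pair $(q,q')$ with $q_1\le0$ and $q'_1\le0$.

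*Step 3: comparing two chords.* The line through $(0,l_v)$ and $p$ has slope $\kappa$ with $|\kappa|\le2$, because $|p_2-l_v|\le|p_2|+2\alpha_v\le2p_1$. Thus $\psi(x,y)=y-l_v-\kappa x$ is 2-Lipschitz, and $\psi(p)=0$.

The segment $[q,p]$ lies in $K_v$. It meets the vertical axis at a point other than $p$, and $\psi\ge0$ at that point. Hence $\psi(q)\ge0$. It follows that both $\psi(q')$ and $\psi(p')$ are at least $-2\rho$. So the segment $[q',p']$, which lies in $K_u$, meets the vertical axis at height at least $l_v-2\rho$. This gives $r_u\ge l_v-2\rho$, contradicting (5). □

### The algorithm and its analysis

Besides $\theta$, pick independent uniform numbers $\lambda\in[1,2]$ and $\tau,\sigma\in(0,1)$, shared by all nodes. Call $v$ *vertical* if $\beta_v\le\lambda\alpha_v$, and *horizontal* otherwise.

For each node, let $n_v=\lfloor g_v+\tau\rfloor$. Let $Y_v$ be the $\sigma$-quantile of the second coordinate under $\nu_v$ conditioned on the vertical axis. This axis has positive mass, by the choice of the anchor. We call $m_v+(0,Y_v)$ the *column sample*. A vertical node receives the label

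$$f(v)=m_v+\big(0,\ \mathrm{med}\{n_v-3,\ Y_v,\ n_v+3\}\big).$$

A horizontal node is treated symmetrically, using a *row sample*. Lemma 1 applies to vertical nodes. Its symmetric version applies to horizontal nodes, since they have $\alpha_v<\beta_v$.

**Theorem 3.** *The procedure runs in polynomial time and returns a labeling such that, for all nodes $u,v$ and every convex set $K\subseteq\mathbb R^2$,*

$$\Pr[f(v)\notin K]\le50\,\mu_v(\mathbb R^2\setminus K),\qquad \mathbb E\|f(u)-f(v)\|\le984\,W(u,v).$$

*Proof.* Each random number is only compared with polynomially many rational breakpoints, so the running time is polynomial.

*Assignment cost.* Let $v$ be vertical. By Lemma 1, the interval $[n_v-3,n_v+3]$ meets $I_v$. Hence $f(v)$ is an integer point on a segment joining the column sample to a point of $m_v+D_v$. In particular, it is a label. Horizontal nodes are symmetric.

The anchor falls in a given column with probability at most 8 times the mass of that column. So the column sample equals a given label $p$ with probability at most $8\mu_v(p)$, and the same holds for the row sample.

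If $\mu_v(K)\ge49/50$, then $K$ contains $m_v+D_v$. In that case $f(v)\notin K$ requires one of the two samples to lie outside $K$, which has probability at most $16\mu_v(\mathbb R^2\setminus K)$. If $\mu_v(K)<49/50$, the claimed bound exceeds 1.

*Separation cost.* Write $W=W(u,v)$ and $\rho=\rho(u,v)$. By (3), the anchors contribute at most $8W$. It remains to compare the offsets $f(u)-m_u$ and $f(v)-m_v$.

Suppose first that both nodes are vertical. Replacing $n_u$ by $n_v$ changes the offset of $u$ by at most $|n_u-n_v|$. Given $\theta$, this has expectation $|g_u-g_v|\le5\rho$, so it contributes at most $80W$.

After this replacement, the two offsets are $\sigma$-quantiles of two distributions on a common interval of length 6. Their expected distance is at most $6\delta$, where $\delta$ is the total variation distance between the laws of $Y_u$ and $Y_v$ given $\theta$.

To bound $\delta$, note that $\Pr[m_u\ne m_v]\le8W$, because anchors are integer points. Both anchors lie in a given column $X$ with probability at most $8\min\{\mu_u(X),\mu_v(X)\}$. If $0<\mu_u(X)\le\mu_v(X)$, then

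$$\mu_u(X)\,\mathrm{TV}(\mu_u|X,\mu_v|X)=\sum_{p\in X}\Big(\frac{\mu_u(X)}{\mu_v(X)}\mu_v(p)-\mu_u(p)\Big)^{+}\le\sum_{p\in X}|\mu_v(p)-\mu_u(p)|,$$

and the other case is symmetric. Summing over columns gives

$$\mathbb E\delta\le8W+16\,\mathrm{TV}(\mu_u,\mu_v)\le24W.$$

So two vertical nodes contribute at most $80W+144W=224W$. Two horizontal nodes contribute at most the same amount.

Finally, fix $\theta$ and suppose that the nodes have different types. The vertical one has the smaller ratio $\beta/\alpha$, so its identity does not depend on $\lambda$. Say it is $u$. Then

$$\lambda\alpha_u-\beta_u\ge0>\lambda\alpha_v-\beta_v,$$

and these two expressions differ by at most $3\rho$. Each therefore lies within $3\rho$ of zero, on a known side. So this event has probability at most $3\rho/\max\{\alpha_u,\alpha_v\}$.

By (4) and its horizontal version, the offsets have lengths at most $\beta_u+4\le6\alpha_u$ and $\alpha_v+4\le5\alpha_v$. This case contributes at most $33\,\mathbb E\rho\le528W$.

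The total is $(8+224+224+528)W=984W$. □

Let $A$ be nonnegative and quasi-convex. Apply Theorem 3 to $K=\{A\le t\}$ and integrate over $t\ge0$. This gives $\mathbb EA(f(v))\le50\,\mathbb E_{\mu_v}A$, so the procedure is a $(50,984)$-rounding for these functions. Theorem 1 now gives our main result.

**Theorem 4.** *Let $R=2$, and let each assignment cost be a finite sum of nonnegative quasi-convex functions. A randomized polynomial time algorithm finds a labeling of expected cost at most $4924$ times the optimum, or $984$ times the optimum for the linear metric. In particular, this holds for the costs (1) with arbitrary real or complex coefficients.* □

## 5 Higher Speedups via Corner Rounding

With three strips, reversing label orders can fail even for nonnegative coefficients. If three receivers see the three pairs of strips, each pair asks for opposite orders. We now handle all costs that are sums of terms

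$$A(p)=\varphi(hp_i+h'p_j), \tag{6}$$

where $\varphi\ge0$ is convex and $h,h'$ are real. Separating real and imaginary parts puts (1) in this form whenever each of its terms involves at most two strips.

**The construction.** Put $T=3^{-R}/(4R)$. Pick independent uniform numbers $t\in(0,T)$, $U_i\in[0,1]$ and $\tau_i\in[1/3,2/3]$, for $i=1,\dots,R$, shared by all nodes.

Consider a node with distribution $\mu$. Let $x_i^\pm$ be the $(\frac12\pm t)$-quantile of coordinate $i$, and let $X_i=x_i^+-x_i^-$ be the *width* of that coordinate. Let $\psi_i^+(p)$ be $0$ for $p_i<x_i^-$, be $1$ for $p_i\ge x_i^+$, and be linear in between. Put $\psi_i^-=1-\psi_i^+$.

Start with the function $\omega=1$, and process the coordinates in decreasing order of $2^{U_i}X_i$, breaking ties by index. At coordinate $i$, set

$$\epsilon_i=+\quad\text{if}\quad \mathbb E_\mu[\omega\psi_i^+]\ge\tau_i\,\mathbb E_\mu\omega,$$

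and $\epsilon_i=-$ otherwise. Then multiply $\omega$ by $\psi_i^{\epsilon_i}$. The label of the node is the corner $f$ with $f_i=x_i^{\epsilon_i}$.

Each step keeps at least a third of $\mathbb E_\mu\omega$. The open slabs $x_i^-<p_i<x_i^+$ have total mass at most $2RT=3^{-R}/2$. Outside these slabs, the final $\omega$ is supported on the orthant

$$O=\{p:\epsilon_i(p_i-f_i)\ge0\text{ for all }i\}.$$

Hence $\mu(O)\ge3^{-R}/2$.

**Assignment cost.** Fix a term (6), and let $\xi,\xi'$ be the quantile functions of $hp_i$ and $h'p_j$. Among all couplings of two real random variables, the oppositely ordered one minimizes the expectation of a convex function of their sum. Therefore

$$\int_0^1\varphi\big(\xi(\theta)+\xi'(1-\theta)\big)\,\mathrm d\theta\le\mathbb E_\mu A.$$

It follows that

$$S=\varphi\big(\xi(\tfrac12+t)+\xi'(\tfrac12-t)\big)+\varphi\big(\xi(\tfrac12-t)+\xi'(\tfrac12+t)\big)$$

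has expectation at most $\mathbb E_\mu A/T$.

If $\epsilon_ih\cdot\epsilon_jh'\le0$, then almost surely $A(f)$ is one of the two terms of $S$. Otherwise, for every $p\in O$, the number $hf_i+h'f_j$ lies between $hp_i+h'p_j$ and an argument of $\varphi$ in $S$. In both cases convexity gives

$$A(f)\le S+\min_{p\in O}A(p)\le S+2\cdot3^R\,\mathbb E_\mu A,$$

where the minimum is over labels in $O$. We may thus take $\gamma_1=(4R+2)3^R$.

**Separation cost.** For nodes $u,v$, put

$$\Delta=W(u,v)+\sum_{i,\pm}|x_i^\pm(u)-x_i^\pm(v)|.$$

Then $\mathbb E\Delta\le(1+1/T)W(u,v)$. Fix $t$ and a coordinate $i$, and write $X=X_i(u)$. We have

$$|f_i(u)-f_i(v)|\le\Delta+X\cdot\mathbf 1[\epsilon_i(u)\ne\epsilon_i(v)].$$

We claim that the expectation of the last term is $O(R^23^R\Delta)$. This is clear if $\Delta\ge X/8$, so assume otherwise.

Call $j$ *wide* if $X_j(u)\ge X/4$. Widths at $u$ and $v$ differ by at most $\Delta$. Hence a coordinate that is not wide comes after $i$ at both nodes, and a wide coordinate has width at least $X/8$ at both.

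The logarithm of the width of a wide coordinate differs by $O(\Delta/X)$ between the nodes. So two wide coordinates $j,k$ are ordered differently only if $U_j-U_k$ lies in an interval of length $O(\Delta/X)$. Except with probability $O(R^2\Delta/X)$, the two orders therefore agree up to and including $i$. Condition on values of the $U_j$ for which they do.

Under an optimal coupling of $\mu_u$ and $\mu_v$, the values of $\psi_j^\pm$ at the two nodes differ in expectation by $O(\Delta/X)$, for every wide $j$. As long as the chosen signs agree, the quantities $\mathbb E\omega$ and $\mathbb E[\omega\psi_j^+]$ thus differ by $O(R\Delta/X)$. Since $\mathbb E\omega\ge3^{-R}$, their ratios differ by $O(R3^R\Delta/X)$. The threshold $\tau_j$ is independent of the earlier steps and has density 3. Summing over at most $R$ steps proves the claim.

Summing over $i$ and averaging over $t$ gives $\gamma_2=O(R^49^R)$. Together with Theorem 1, this proves the following.

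**Theorem 5.** *If each assignment cost is a sum of terms (6), then a randomized algorithm, polynomial in the input size and $L^R$, achieves an expected approximation factor of $O(R^59^R)$. In particular, Signed Parallel Imaging has a constant factor approximation for every fixed speedup when each receiver sees at most two strips at each node.* □
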